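# The Cost of Capacity-Aware Multi-Fidelity Evaluation: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Lemma and Detective [1] study best-arm identification when a query at fidelity $f$ has cost proportional to $f$ and a one-sided bias of order $f^{-\alpha}$. Their main theorem says that the algorithm CASH is $(\varepsilon,\delta)$-correct and near-minimax optimal, with expected cost equal, up to logarithms, to a bias term *plus* a statistical term. **That theorem cannot be proved as stated, because its cost bound is false for every algorithm.** We prove this and give a short proof of the corrected theorem. CASH is correct and near-minimax optimal, but the two terms multiply, the best arm must be counted, and the bias scale is the one supplied to the algorithm. The lower bound needs one family of step-shaped learning curves and one application of Cauchy–Schwarz. It also yields the fixed-fidelity theorem of [1]. The same proofs show that an additive bound is the right answer when a trained model can be re-evaluated without retraining.

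## 1 Introduction and Motivation

Comparing architectures by partial training consumes two resources. Each run must be long enough to make its bias small, and there must be enough runs to make the noise small. For an arm $x$ with gap $\Delta_x$, unit cost $\kappa(x)$ and bias scale $g(s(x))$, Section 6 of [1] adds the two requirements:

$$
\mathbb E[\mathrm{Cost}]\le\tilde O\Bigg(\sum_{x\ne x^*}\kappa(x)\bigg[\Big(\frac{g(s(x))}{\Delta_x}\Big)^{1/\alpha}+\frac{\sigma^2}{\Delta_x^2}\bigg]\Bigg).\tag{1}
$$

Together with correctness and a matching lower bound, this is the main theorem of that paper.

The difficulty is that every repetition is charged at its own fidelity. If short runs carry no information, all the repetitions must be long. For two arms with gap $\Delta$ and $\alpha=1$, the cost can be of order $\Delta^{-3}$, whereas (1) predicts $\Delta^{-2}$. We therefore cannot prove the theorem as worded, and we prove its tight replacement.

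Our first contribution is a lower bound on the *number of long runs* that each arm must receive (Theorem 1). It refutes (1). It also replaces the three separate lower-bound arguments sketched in [1], for noise, for bias and for fixed protocols.

Our second contribution is a complete analysis of CASH that matches this bound up to one logarithmic factor (Theorem 4). It covers ties, unequal costs, the best arm and the cost of failed runs.

Our third contribution is to identify a pricing of queries under which the additive form is correct. The two pricings are treated by the same proofs.

## 2 Related Work

**Elimination and change of measure.** Our upper bound follows the successive-elimination argument of Even-Dar, Mannor and Mansour [2], applied to the confidence intervals of [1]. Changing one arm on an event where it is rarely sampled is the method of Mannor and Tsitsiklis [3]. It is now usually carried out with the Kullback–Leibler inequality of Kaufmann, Cappé and Garivier [4]. We use the classical second-moment, or $\chi^2$, comparison instead [5, Ch. 2]. Section 7 uses the parallel simulation of Chen and Li [6].

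**Multi-fidelity bandits.** Kandasamy et al. [7] introduced bandits with a known bias bound at each fidelity. The idea of concealing a change of mean inside the permitted bias appears there and in the sketch of [1].

The closest identification results are those of Poiani, Metelli and Restelli [8], Wang et al. [9] and Poiani et al. [10]. The bounds of [8, 9] already have the form "price of a fidelity divided by a squared gap", so the product form is not our discovery. The upper bound of [8] assumes a relation between costs and biases, and that of [9] uses prior bounds on the top two means. The work [10] removes these assumptions and obtains the exact constant as $\delta\to0$, using a max–min allocation problem and gradient ascent. All three treat exact identification with an unbiased top fidelity, and with costs and bias bounds common to all arms. For noiseless learning curves with decaying envelopes, see Jamieson and Talwalkar [11].

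**How our proof differs.** The simplification lies mainly in the lower bound. A step-shaped bias makes every query either useless or an ordinary bandit pull, so there is no optimization over fidelities. We then change the law of a fixed number of coins, so there is no entropy chain rule, Wald identity or concentration of likelihood ratios. Because the number of queries is an integer, the same inequality forces one long run however small the noise is. The bias term thus needs no separate argument.

## 3 Problem Setup and Preliminaries

There are $N\ge2$ arms with terminal means $\mu_x\in[0,1]$. Fix a best arm $x^*$ and put $\Delta_x=\mu_{x^*}-\mu_x$. Let $\varepsilon,\delta\in(0,1)$ and $\alpha\in(0,1]$.

**Proxy observations.** Fidelities lie in a set $\mathcal F$, normalized so that $\mathcal F\subseteq[1,\infty)$. A query $(x,f)$ returns an independent $\sigma^2$-sub-Gaussian observation in $[0,1]$ with mean $\mu_x-\beta_x(f)$. The bias is nonincreasing in $f$ and satisfies

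$$0\le\beta_x(f)\le g_xf^{-\alpha}.$$

Here $g_x=\hat g(s(x))$ is the envelope supplied to the algorithm, as in the analysis of [1].

We use two standard facts [12]:

- An average of $n$ independent $[0,1]$-valued variables is $\frac1{4n}$-sub-Gaussian. In particular, we may assume $0<\sigma\le\frac12$.
- An average of $m$ independent $\sigma^2$-sub-Gaussian variables deviates from its mean by more than $u$ with probability at most $2e^{-mu^2/(2\sigma^2)}$.

**Evaluation costs.** Under *per-run pricing*, which is the model of [1] and our default, each query $(x,f)$ costs $\kappa(x)f$. Under *checkpoint pricing*, each pair $(x,f)$ that is used costs $\kappa(x)f$ once, plus $\kappa(x)$ per observation.

**Correctness.** An algorithm is $(\varepsilon,\delta)$-correct if, on every instance satisfying these assumptions, it stops almost surely and its output satisfies $\Delta_{\hat x}\le\varepsilon$ with probability at least $1-\delta$.

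**Complexity.** Let $\nu_x=\max_{y\ne x}\mu_y$, and define

$$
D_x=|\mu_x-\nu_x|+2\varepsilon,\qquad F_x=\max\{1,(g_x/D_x)^{1/\alpha}\},\qquad M_x=\max\{1,\sigma^2/D_x^2\}.
$$

Thus $D_x=\Delta_x+2\varepsilon$ for $x\neq x^*$, and $D_{x^*}$ is the least of these numbers. Summing over all arms, put

$$
H=\begin{cases}\sum_x\kappa(x)\,F_xM_x&\text{under per-run pricing,}\\[2pt]\sum_x\kappa(x)\,(F_x+M_x)&\text{under checkpoint pricing.}\end{cases}
$$

## 4 Why the Additive Bound and Fixed Protocols Fail

The hypothesis below only keeps the two largest means away from $0$ and $1$. The envelopes, unit costs and fidelity set are arbitrary.

**Theorem 1 (Every arm needs many long runs).** *Let $\delta\le\frac1{16}$ and $0<\eta<\frac12$. Fix terminal means with $\nu_x\pm2\varepsilon\in[\eta,1-\eta]$ for all $x$. There is an instance with these means on which the following holds for every $(\varepsilon,\delta)$-correct algorithm and every arm $x$. With probability at least $\frac12$, the algorithm makes more than*

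$$t_x=\frac{\eta\sigma^2}{D_x^2}\log\frac1{16\delta}$$

*queries to $x$ at fidelities $f\ge(g_x/(2D_x))^{1/\alpha}$.*

**Proof.** *The instance.* Call a query $(x,f)$ *long* if $g_xf^{-\alpha}\le2D_x$, and *short* otherwise. We allow arm $x$ three terminal means,

$$\theta\in\{\mu_x,\ \nu_x-2\varepsilon,\ \nu_x+2\varepsilon\},$$

and let $a_x$ be the least of them. The numbers $\nu_x,D_x,a_x$ always refer to the original means.

Answer each query with the average of $n=\lceil1/(4\sigma^2)\rceil\le1/(2\sigma^2)$ independent coins. The coins have mean $a_x$ for a short query and mean $\theta$ for a long one. The answers lie in $[0,1]$ and are $\sigma^2$-sub-Gaussian.

All three values of $\theta$ are within $D_x$ of $\mu_x$. So the bias is the constant $\theta-a_x\in[0,2D_x]$ on short queries and $0$ on long ones. It is therefore nonincreasing and within the envelope. Let $P$ be the instance with $\theta=\mu_x$ for every arm.

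*The comparison.* Fix $x$, let $T$ count its long queries, and put $k=\lfloor t_x\rfloor$. Suppose that $P(T\le k)>\frac12$. Then one of the events

$$\{T\le k,\ \hat x=x\},\qquad\{T\le k,\ \hat x\ne x\}$$

has probability greater than $\frac14$. Call it $E$.

Form an instance $Q$ by changing arm $x$ alone. In the first case take $\theta=\nu_x-2\varepsilon$, so that $x$ is a wrong answer. In the second take $\theta=\nu_x+2\varepsilon$, so that $x$ is the only right answer. In both cases $Q(E)\le\delta$.

Draw all coins in advance, with one sequence for the short queries and one for the long queries of each arm. The event $E$ is determined by the first $nk$ long coins of $x$, together with independent randomness whose law is the same under $P$ and $Q$. Let $W$ be the likelihood ratio $dP/dQ$ of those $nk$ coins. Since $\theta(1-\theta)\ge\eta/2$,

$$
\mathbb E_QW^2=\Big(1+\frac{(\mu_x-\theta)^2}{\theta(1-\theta)}\Big)^{nk}\le\exp\Big(\frac{kD_x^2}{\eta\sigma^2}\Big)\le\frac1{16\delta}.
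$$

By Cauchy–Schwarz,

$$P(E)=\mathbb E_Q[W\mathbf 1_E]\le\sqrt{Q(E)\,\mathbb E_QW^2}\le\tfrac14,$$

a contradiction. Hence $T\ge k+1>t_x$ with probability at least $\frac12$. ∎

**Corollary 2 (The additive bound is false).** *No $(\varepsilon,\delta)$-correct algorithm satisfies (1), even if $g$ is known exactly and $\tilde O$ hides arbitrary powers of $\log\frac{N}{\varepsilon\delta}$ and of $\log\frac1{\Delta_x}$.*

**Proof.** Take two arms with means $\frac12+\Delta$ and $\frac12$, where $\Delta\le\frac18$. Let $\kappa\equiv g\equiv1$, $\sigma=\frac12$, $\varepsilon=\Delta/2$ and $\delta=\frac1{32}$. Theorem 1 applies with $\eta=\frac14$ and $D_x=2\Delta$. The expected spending on each arm is therefore at least

$$\frac12\cdot\frac{\log2}{64\Delta^2}\cdot(4\Delta)^{-1/\alpha}.$$

As $\Delta\to0$, this exceeds $\Delta^{-1/\alpha}+\Delta^{-2}$ by a factor of order at least $1/\Delta$. ∎

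**Two further corrections.** First, the best arm cannot be omitted from the sum. In the example above, fix $\Delta$ and let $\kappa(x^*)\to\infty$. The necessary cost diverges while the sum in (1) is unchanged.

Second, the supplied envelope $\hat g$ cannot be replaced by the true one $g$. Let $P$ have no bias at all, and let $\Delta_x>\varepsilon$. If $P(T\le k)>\frac12$, then $E=\{T\le k,\hat x\ne x\}$ has probability greater than $\frac12-\delta>\frac14$. The comparison above applies with $a_x=\mu_x$ and $\theta=\nu_x+2\varepsilon$. So the conclusion of Theorem 1 holds for $x$ although the true bias scale is zero.

**Fixed protocols.** We next recover Theorem 4.1 of [1]. It asserts a cost of $\Omega(N\kappa_{\min}f_{\rm hard}\log(1/\delta))$ for correct algorithms that use one common fidelity. Part (a) proves its literal wording, in which that fidelity is a given $f_0\ll f_{\rm hard}$, by showing that no such algorithm exists. Part (b) proves the intended version, in which the common fidelity may be raised.

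**Corollary 3 (Fixed-fidelity lower bound).** *Fix $N\ge2$ and $f_{\rm hard}\in\mathcal F$. Each statement below holds for a suitable choice of two bias scales.*

*(a) If $\delta<\frac12$, no algorithm confined to fidelities below $f_{\rm hard}$ is $(\varepsilon,\delta)$-correct.*

*(b) If $\varepsilon<\frac14$ and $\delta\le\frac1{16}$, there is an instance on which every correct algorithm with one prescribed fidelity has expected cost at least*

$$N\kappa_{\min}f_{\rm hard}\cdot\frac{(1-4\varepsilon)\sigma^2}{16\varepsilon^2}\log\frac1{16\delta}.$$

**Proof.** (a) Take both scales at least $f_{\rm hard}^\alpha$. Give one arm terminal mean $1$ and the others $0$. Answer $0$ below $f_{\rm hard}$, and $\mu_x$ otherwise. The algorithm sees the same data whichever arm is best, so for some choice it succeeds with probability at most $1/N$.

(b) Take all means equal to $\frac12$. Give one arm the scale $4\varepsilon f_{\rm hard}^\alpha$ and the others the scale $0$. Apply Theorem 1 with $D_x=2\varepsilon$ and $\eta=\frac12-2\varepsilon$. The first arm forces the common fidelity to be at least $f_{\rm hard}$. Every arm receives at least $t_x/2$ queries in expectation. ∎

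## 5 CASH with Explicit Schedules

We keep the budget rule, confidence bounds and elimination rule of [1]. We specify the schedules and the stopping rule, which are left informal there.

**The budget rule.** Let $b_x(\tau)=\min\{f\in\mathcal F:g_xf^{-\alpha}\le\tau\}$. For the upper bound we assume that this minimum exists and that

$$b_x(\tau)\le\gamma\max\{1,(g_x/\tau)^{1/\alpha}\}\qquad\text{for all }\tau\ge\varepsilon/3.\tag{2}$$

Such an assumption is implicit in [1]. It holds for $[1,\infty)$, for the positive integers, and for any geometric grid $1,\gamma,\gamma^2,\dots$ that extends far enough. By Theorem 1, some requirement that $\mathcal F$ extend far enough is unavoidable.

**Rounds.** Put $R=\lceil\log_2(1/\varepsilon)\rceil$ and $\Lambda=\log(4NR^2/\delta)$. For $r=1,\dots,R$, set

$$\varepsilon_r=2^{R-r}\varepsilon,\qquad f_r(x)=b_x(\varepsilon_r/3),\qquad m_r=\lceil18\sigma^2\Lambda/\varepsilon_r^2\rceil.$$

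All arms start active. In round $r$, compute for each active arm the mean $\bar Y_r(x)$ of its first $m_r$ observations at fidelity $f_r(x)$. Observations already made at that fidelity are reused.

**Confidence bounds.** With $\mathrm{rad}_r=\sqrt{2\sigma^2\log(4Nr^2/\delta)/m_r}\le\varepsilon_r/3$, let

$$L_r(x)=\bar Y_r(x)-\mathrm{rad}_r,\qquad U_r(x)=\bar Y_r(x)+\mathrm{rad}_r+g_xf_r(x)^{-\alpha}.$$

Note that $U_r(x)-L_r(x)\le\varepsilon_r$.

**Elimination and termination.** The *leader* $\ell_r$ is an active arm maximizing $L_r$. An active arm $x$ survives if $U_r(x)\ge L_r(\ell_r)-\varepsilon_r$, so the leader always survives. If no other arm survives, or if $r=R$, stop and output the leader.

## 6 Main Upper Bounds and Near-Minimax Optimality

Below, $C$ and $C'$ depend only on $\alpha$ and $\gamma$.

**Theorem 4 (Corrected main theorem).** *Assume (2). Under either pricing:*

*(i) CASH is $(\varepsilon,\delta)$-correct. With probability at least $1-\delta$, it both answers correctly and costs at most $C\Lambda H$.*

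*(ii) Run with confidence parameter $\delta\varepsilon^{2+1/\alpha}$, CASH is $(\varepsilon,\delta)$-correct and has expected cost at most $C'H\log\frac N{\varepsilon\delta}$.*

*(iii) Let $\delta\le\frac1{32}$. For any terminal means as in Theorem 1, there is an instance with those means on which every $(\varepsilon,\delta)$-correct algorithm has expected cost at least $cH$. Here $c>0$ depends only on $\alpha$ and $\eta$. This remains true with $\sigma^2\log(1/\delta)$ in place of $\sigma^2$ in $H$.*

**Proof.** *Correctness.* Draw all observations in advance, so that $\bar Y_r(x)$ is defined for every $x$ and $r$. Let $\mathcal E$ be the event that each $\bar Y_r(x)$ is within $\mathrm{rad}_r$ of its expectation. It fails with probability at most $\sum_{x,r}\delta/(2Nr^2)\le\delta$.

On $\mathcal E$, each interval $[L_r(x),U_r(x)]$ contains $\mu_x$. Then $x^*$ always survives, since $U_r(x^*)\ge\mu_{x^*}\ge L_r(\ell_r)$. The intervals have length at most $\varepsilon_r$, so

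$$\mu_{\ell_r}\ge L_r(\ell_r)\ge L_r(x^*)\ge\mu_{x^*}-\varepsilon_r.\tag{3}$$

The output is either the sole survivor $x^*$ or the leader $\ell_R$, which is $\varepsilon$-optimal by (3).

*How long an arm stays active.* On $\mathcal E$, a survivor of round $r$ satisfies $\mu_x+\varepsilon_r\ge U_r(x)\ge\mu_{x^*}-2\varepsilon_r$ by (3), so $\Delta_x\le3\varepsilon_r$. Hence all arms active in round $r$ have $\Delta_x\le6\varepsilon_r$. For $r=1$ this holds because $\varepsilon_1\ge\frac12$. Every round played has an active arm other than $x^*$, so

$$D_x\le8\varepsilon_r\quad\text{for every arm active in round }r,\text{ including }x^*.\tag{4}$$

*Evaluation cost.* Suppose that $x$ is active only in rounds with $\varepsilon_r\ge d$. Rounds with $3g_x\le\varepsilon_r$ all use the least fidelity. In the other rounds, the bound (2) at least doubles from one round to the next. The distinct fidelities used for $x$ therefore sum to at most

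$$\Phi=\gamma\big(1+2(3g_x/d)^{1/\alpha}\big).$$

There are also at most $\Phi$ of them, since each is at least $1$. A fidelity last used in round $r$ is queried $m_r\le1+18\sigma^2\Lambda/\varepsilon_r^2$ times, and $\sum_{\varepsilon_r\ge d}\varepsilon_r^{-2}\le\frac43d^{-2}$. So $x$ costs at most

$$
\kappa(x)\,\Phi\Big(1+\frac{18\sigma^2\Lambda}{d^2}\Big)\quad\text{(per-run)},\qquad
\kappa(x)\Big(2\Phi+\frac{24\sigma^2\Lambda}{d^2}\Big)\quad\text{(checkpoint)}.\tag{5}
$$

On $\mathcal E$, (4) lets us take $d=D_x/8$. Summing over $x$ proves (i).

On every run we may take $d=\varepsilon D_x/8$, because $D_x\le3$ and $\varepsilon_r\ge\varepsilon$. This multiplies (5) by at most $\varepsilon^{-2-1/\alpha}$. Thus

$$\mathbb E[\mathrm{Cost}]\le C\Lambda H\big(1+\delta\varepsilon^{-2-1/\alpha}\big).$$

Replacing $\delta$ by $\delta\varepsilon^{2+1/\alpha}$ proves (ii).

*Near-minimax optimality.* Use the instance of Theorem 1. With probability at least $\frac12$, arm $x$ receives at least $\max\{1,t_x\}$ queries, each at fidelity at least $2^{-1/\alpha}F_x$. Per-run pricing charges at least $\kappa(x)$ times the product of these two numbers. Checkpoint pricing charges at least $\kappa(x)$ times their sum. For $\delta\le\frac1{32}$ we have $\log\frac1{16\delta}\ge\frac15\log\frac1\delta$. Taking expectations and summing over $x$ proves (iii). ∎

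**Comparison with the original statement.** Suppose that $\hat g=g$ and that $\Delta_x\ge\varepsilon$ for all $x\ne x^*$, so that $\Delta_x\le D_x\le3\Delta_x$. Part (iii) then implies both lower bounds sketched in Section 6 of [1], since $F_xM_x\ge\frac12(F_x+M_x)$. Under checkpoint pricing, $H$ agrees up to constants with the sum in (1), once that sum is completed by the best arm and by one query per arm. For gaps much smaller than $\varepsilon$, the passage from $\Delta_x$ to $D_x$ is necessary, because the upper bound (ii) stays finite as $\Delta_x\to0$.

## 7 Discussion, Limitations, and Extensions

**Removing the factor $\log(1/\varepsilon)$.** The factors named in [1] are logarithms of $N$ and $1/\delta$, and iterated logarithms. Part (i) has only these, but part (ii) also contains $\log(1/\varepsilon)$. Parallel simulation [6] removes it, at the price of running several copies of CASH.

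**Proposition 5.** *Assume (2). Under either pricing, there is an $(\varepsilon,\delta)$-correct algorithm with expected cost at most $16C\Lambda H$.*

**Proof.** Run copies $j=1,2,\dots$ of CASH with separate samples and confidence parameters $\delta4^{-j}$. Give the pending query of copy $j$ a key equal to $2^j$ times that copy's total cost, including the query. Always execute a query of least key. One exists because the key of copy $j$ is at least $2^j\kappa_{\min}$. Return the first answer produced. The error probability is at most $\sum_j\delta4^{-j}\le\delta$.

Let $J$ be the first copy whose event $\mathcal E$ holds. It is almost surely finite, and $\mathbb P(J=j)\le4^{1-j}$. Run alone, copy $J$ would cost at most $C(\Lambda+J\log4)H\le B$, where $B=2JC\Lambda H$. Hence no executed key exceeds $2^JB$. Copy $j$ therefore spends at most $2^{J-j}B$, and the total is at most $2^JB$. Its expectation is at most

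$$\sum_{j\ge1}4^{1-j}\,2^j\,2j\,C\Lambda H=16C\Lambda H.\qquad∎$$

**Limitations.** The lower bound is a worst case over learning curves with given terminal means. Particular curves may be easier, and we do not treat top means at the boundary of $[0,1]$. We do not obtain sharp constants, as [10] does in its model. Like the analysis of [1], ours takes a valid envelope as given and does not charge for calibrating it. Finally, checkpoint pricing is a change of model. It suits noise that comes from evaluation, and it does not suit noise that comes from the training seed.

## 8 Conclusion

Up to logarithms, arm $x$ needs $M_x$ observations at fidelity $F_x$ in the worst case, and CASH uses no more. The claims of [1] that CASH is correct, that it is near-minimax optimal and that fixed protocols are wasteful all survive. Its additive cost formula does not: when each observation requires its own training run, the optimal cost is $\sum_x\kappa(x)F_xM_x$ up to a logarithmic factor.

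## References

[1] L. Lemma and F. Detective. *Capacity-Aware Multi-Fidelity Architecture Evaluation: Best-Arm Identification with Proxy Bias and Costs.* Manuscript, January 20, 2026.

[2] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7, 2006.

[3] S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR* 5, 2004.

[4] E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17, 2016. arXiv:1407.4443.

[5] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[6] L. Chen and J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, Appendix H.

[7] K. Kandasamy, G. Dasarathy, J. Schneider and B. Póczos. The multi-fidelity multi-armed bandit. *NeurIPS*, 2016. arXiv:1610.09726.

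[8] R. Poiani, A. M. Metelli and M. Restelli. Multi-fidelity best-arm identification. *NeurIPS*, 2022.

[9] X. Wang, Q. Wu, W. Chen and J. C. S. Lui. Multi-fidelity multi-armed bandits revisited. *NeurIPS*, 2023. arXiv:2306.07761.

[10] R. Poiani, R. Degenne, E. Kaufmann, A. M. Metelli and M. Restelli. Optimal multi-fidelity best-arm identification. *NeurIPS*, 2024. arXiv:2406.03033.

[11] K. Jamieson and A. Talwalkar. Non-stochastic best arm identification and hyperparameter optimization. *AISTATS*, 2016. arXiv:1502.07943.

[12] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013, Chapter 2.
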